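# Quadratic Drifts Accelerate Gaussian Diffusions without Bound in Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract** A diffusion used for sampling can be accelerated by a drift that preserves its equilibrium. For the Gaussian diffusion in $\mathbb R^n$ with drift matrix $D$, the best rate available to linear drifts is $|\mathrm{trace}(D)|/n$. We show that this ceiling disappears at the next degree. For every $n\ge3$, one explicit four-parameter family of quadratic drifts contains a sequence along which the spectral gap tends to infinity, while the prefactor in the $L^2$ estimate stays below 5. In standardized coordinates the sequence does not depend on $D$. Both thresholds are sharp for the $L^2$ relaxation time, which stays away from zero for linear drifts and, in dimension at most two, for polynomial drifts of any fixed degree. The construction also applies to non-Gaussian targets once three Gaussian variables are adjoined. A single sequence of affine skew-symmetric matrix fields, independent of the potential $U$, then gives unbounded acceleration for every smooth confining $U$, convex or not, that satisfies $|\nabla U|\le K(1+|U|)$ and whose reversible generator has discrete spectrum. The drifts become large, and we obtain no estimate of their size.

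**Keywords** Non-reversible diffusion · Spectral gap · Ornstein-Uhlenbeck process · Quadratic drift · Thermostat · Averaging

## 1 Introduction

### 1.1 Motivation

A distribution known through its density can be sampled by running a diffusion that has it as equilibrium. Adding an equilibrium-preserving drift to the reversible diffusion never decreases the spectral gap [11]. One would like to know how much can be gained with a drift that is simple enough to write down, and how much of the target must be known to design it.

A good deal is known when the drift is unrestricted. On a compact manifold, the effect of a large drift is governed by its eigenfunctions in $H^1$ [4,7]. Arbitrarily fast convergence has been obtained for Brownian motion on a torus [17], for the planar Ornstein-Uhlenbeck process by strongly oscillating streamlines [5], and for Gibbs measures on a torus by random time-dependent shears [3]. Sequences of steady flows that accelerate sampling from Gibbs measures are studied in [6].

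The mere existence of fast drifts is therefore not our claim. We show that they exist within a fixed finite-dimensional family of the lowest possible degree, and that the family can be described without reference to the target. To our knowledge, unbounded acceleration of a Gaussian diffusion by polynomial drifts of bounded degree has not been shown before.

### 1.2 Principle of acceleration

Let $\mu$ be a probability measure on $\mathbb R^n$ with density proportional to $e^{-V}$, and let $\Gamma$ be a constant symmetric positive-definite matrix. Consider

$$dZ(t)=-\Gamma\nabla V(Z(t))\,dt+C(Z(t))\,dt+\sqrt{2\Gamma}\,dW(t),\qquad \nabla\cdot(Ce^{-V})=0. \tag{1}$$

The usual choice is $\Gamma=I$. We allow other $\Gamma$ to accommodate linear changes of variables. The generator is

$$\mathcal L_C=e^{V}\nabla\cdot(e^{-V}\Gamma\nabla)+C\cdot\nabla .$$

We write $T(t)$ for the semigroup, $\langle\cdot,\cdot\rangle$ for the inner product of the complex space $L^2(\mu)$, and $\mathcal E(f,g)=\int\Gamma\nabla f\cdot\nabla\bar g\,d\mu$.

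Any smooth field $S$ of skew-symmetric matrices produces an admissible drift (see, e.g., [15]):

$$C=S\nabla V-\operatorname{div}S,\qquad(\operatorname{div}S)_i=\sum_j\partial_jS_{ij}. \tag{2}$$

For $f\in H^1_{\rm loc}$ and compactly supported $g\in H^1$, integration by parts gives

$$\langle C\cdot\nabla f,g\rangle=\int\nabla f\cdot S\nabla\bar g\,d\mu. \tag{3}$$

We use three measures of convergence. The first is $\lambda(C)$, the supremum of the real parts of the spectrum of $\mathcal L_C$ on functions of mean zero. The spectral gap is $-\lambda(C)$. The second is the relaxation time

$$t_{\rm rel}(C)=\inf\{t:\ \|T(t)-\mu\|\le 1/2\},$$

where the norm is the operator norm on $L^2(\mu)$. The third is

$$\Psi(C)=\inf\{\|(\mathcal L_C-i\lambda)f\|:\ \lambda\in\mathbb R,\ f\in\mathcal D(\mathcal L_C),\ \mu(f)=0,\ \|f\|=1\}.$$

Wei [19, Theorem 1.3] proved that an m-accretive operator $H$ on a Hilbert space satisfies $\|e^{-tH}\|\le5e^{-t\Psi}$, where $\Psi$ is the infimum of $\|(H-i\lambda)f\|$ over real $\lambda$ and unit vectors $f$ in the domain. (His constant is slightly smaller than 5.) Hence

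$$\|T(t)-\mu\|\le5e^{-t\Psi(C)},\qquad\lambda(C)\le-\Psi(C),\qquad t_{\rm rel}(C)\le\frac{\log10}{\Psi(C)}. \tag{4}$$

It is thus enough to make $\Psi$ large.

### 1.3 Earlier results for the Gaussian case

Let $D$ be a symmetric negative-definite matrix and consider

$$dX(t)=DX(t)\,dt+C(X(t))\,dt+\sqrt2\,dW(t), \tag{5}$$

where $C$ preserves the centered Gaussian distribution with covariance $-D^{-1}$. Hwang, Hwang-Ma and Sheu [10] proved that

$$\inf\{\lambda(C):\ C\text{ linear}\}=\frac{\mathrm{trace}(D)}{n}. \tag{6}$$

Lelièvre, Nier and Pavliotis [14] and Wu, Hwang and Chu [20] constructed linear drifts that attain this value.

The paper [20] also asks for a perturbation that does not depend on $D$. It finds skew-symmetric $(-1)$-circulant matrices whose large multiples approach (6) for every diagonal $D$. These matrices act in the standardized coordinates $y=(-D)^{1/2}x$.

Much less is known about nonlinear drifts of low degree. Section 4 of [11] asks for the best drift within a given family, and records that Hwang and Sheu [12] improved the rate with a quadratic drift.

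### 1.4 Outline of the present paper

We take up the two themes of [20], universality and attainability, for polynomial perturbations.

**Problem 1.** Find skew-symmetric matrix fields of low degree, independent of the potential, whose drifts (2) make the rate of convergence arbitrarily large.

**Problem 2.** Determine the pairs $(n,d)$ for which drifts of degree at most $d$ make the relaxation time of (5) arbitrarily small.

Theorem 1 solves Problem 1 with affine fields, at the price of three auxiliary Gaussian variables. It covers the smooth confining potentials that satisfy the growth and compactness condition (A) of Section 3.1. Constant fields cannot do this, by (6).

Theorems 2 and 3 solve Problem 2 with no auxiliary variables. For every $D$,

$$\inf\{t_{\rm rel}(C):\ \deg C\le d\}=0\quad\Longleftrightarrow\quad n\ge3\ \text{ and }\ d\ge2 .$$

In particular, for $n\ge3$ the infimum in (6) becomes $-\infty$ when "linear" is replaced by "quadratic".

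The construction rests on two quadratic flows in $\mathbb R^3$, a fast one and a slow one. The periodic orbits of the fast flow form four sheets glued along a separatrix. The slow flow carries them across the separatrix, where trajectories branch. A small asymmetry between the sheets then forces every nonconstant first integral to oscillate rapidly. The branching also creates closed circuits through the sheets. We use these as test functions to transfer the acceleration to any number of further variables.

Several ingredients are classical. Averaging onto such an "open book" is due to Freidlin and Wentzell [8], and random branching at a separatrix is studied in [2,16]. Quadratic volume-preserving flows with chaotic streamlines appear in [1]. The compactness argument that produces $H^1$ eigenfunctions from a bounded rate follows [4,7,19]. Of these results we use only (4) without proof.

Section 2 analyzes the three-dimensional flows, and Section 3 proves the theorems.

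## 2 Asymptotic Analysis in Three Variables

In this section $\xi=(p,q,r)\in\mathbb R^3$, $s=|\xi|^2/2$, and $\gamma$ is the standard Gaussian measure. Inner products and Sobolev norms refer to $\gamma$.

### 2.1 A special pair of drifts

Write $u\wedge v=uv^\top-vu^\top$. For $0\le a\le1$, put

$$S_1=\big((q-a)e_q-pe_p\big)\wedge e_r,\qquad S_2=r\,e_p\wedge e_r .$$

The drifts (2), written as differential operators, are

$$\begin{aligned}B_1&=-rp\,\partial_p+r(q-a)\,\partial_q+\big(p^2-q(q-a)\big)\partial_r,\\ B_2&=(r^2-1)\,\partial_p-pr\,\partial_r .\end{aligned} \tag{7}$$

The field $B_1$ conserves $s$ and $Q=p(q-a)$. The field $B_2$ is a Nosé-Hoover thermostat [9], and $B_2s=-p$.

We first describe the orbits of $B_1$. For signs $\varepsilon,\eta$, let

$$\Omega^\eta_\varepsilon=\{\varepsilon p>0,\ \eta(q-a)>0\}.$$

On this cell we use the coordinates $(s,q,r)$, where $(q,r)$ ranges over the convex set

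$$\Delta^\eta(s)=\{q^2+r^2<2s,\ \eta(q-a)>0\}.$$

With $c=|Q|$, we have

$$\log c=\tfrac12\log(2s-q^2-r^2)+\log|q-a|,\qquad B_1=\eta|p|\,(\partial_qc\,\partial_r-\partial_rc\,\partial_q). \tag{8}$$

As a function of $(q,r)$, $\log c$ has negative-definite Hessian and tends to $-\infty$ at the boundary. Thus each nonempty $\Delta^\eta(s)$ contains one equilibrium. Every other level set of $c$ is a convex closed curve, and is a periodic orbit.

We measure areas in the $(q,r)$-plane in units of the area of the unit disc. Define

$$\Phi(\xi)=e^{-s}\,\mathrm{area}\{(q',r')\in\Delta^\eta(s):\ c(s,q',r')>c(\xi)\},\qquad M_\eta(s)=e^{-s}\,\mathrm{area}\,\Delta^\eta(s).$$

After the equilibria are removed, $(s,\Phi)$ makes $\Omega^\eta_\varepsilon$ a smooth circle bundle over the *page*

$$\Pi^\eta=\{(s,\Phi):\ 0<\Phi<M_\eta(s)\}.$$

Its fibers are the orbits. We write $\Phi^a$ when the value of $a$ matters. The function $\Phi^a$ depends smoothly on $a$ away from the equilibria and the cell boundaries.

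We need three properties of $M_\eta$.

- For $a=0$ we have $M_\pm(s)=se^{-s}$, with maximum $1/e$. As $a\to0$, $M_\pm$ converge uniformly to this function.
- By the Brunn-Minkowski inequality, $M_\eta$ is strictly log-concave in $\sqrt{2s}$ where it is positive. Hence every horizontal section $\{\Phi=v\}$ of a page is an interval, and its endpoints depend continuously on $v$.
- For $a>0$, the ratio $M_-/M_+$ is strictly decreasing on $s>a^2/2$. Indeed, it is the ratio of the two parts into which the line $q=a/\sqrt{2s}$ cuts the unit disc.

A function is called *invariant* if it is a function of $(s,\Phi)$ on each cell. For $F\in H^1$ this is equivalent to $B_1F=0$. We then write $F^\eta_\varepsilon$, or simply $F$, for the four functions on the pages. They belong to $H^1_{\rm loc}(\Pi^\eta)$. Let $\mathcal T_a$ be the space of invariant functions that are smooth and compactly supported on each page. It is contained in $C_c^\infty(\mathbb R^3)$.

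**Lemma 1** *Let $0\le a\le1$ and $F\in H^1$.*

1. *If $B_1F=i\omega F$ with $\omega$ real and nonzero, then $F=0$.*
2. *If $F$ is invariant, the images under $(s,\Phi)$ of the measures $F\gamma$ and $(B_2F)\gamma$ on $\Omega^\eta_\varepsilon$ are*
$$c_0\,\tau F\,ds\,d\Phi\qquad\text{and}\qquad-\varepsilon c_0\,\partial_sF\,ds\,d\Phi .$$
*Here $c_0>0$ is a constant and $\tau$ is a smooth positive function on $\Pi^\eta$.*
3. *If $F$ is invariant, each $F^\eta_\varepsilon$ is locally $H^1$ up to the arc $\{(s,M_\eta(s)):s>a^2/2\}$. The four traces on these arcs are the same function $h(s)$.*

*Proof* 1. On each cell, the period $P$ of the orbit is a real-analytic function of $(s,c)$ on a connected open set. It is unbounded, because for $s>a^2/2$ and $c\to0$ the orbits approach the equilibria

$$\big(0,\ a,\ \pm\sqrt{2s-a^2}\big). \tag{9}$$

So the set where $e^{i\omega P}=1$ is null. The equation forces $F$ to vanish on almost every orbit outside this set.

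2. In the coordinates $(s,q,r)$,

$$B_2=-p(\partial_s+r\partial_r),\qquad\gamma=c_0|p|^{-1}\mathfrak m,\qquad d\mathfrak m=e^{-s}ds\,d(\mathrm{area}).$$

The definition of $\Phi$ gives

$$e^{-s}\,\mathrm{area}\{\Phi(s,\cdot)<v\}=v,\qquad0<v<M_\eta(s). \tag{10}$$

Hence the image of $\mathfrak m$ is $ds\,d\Phi$. Denote by $[u]$ the conditional mean of $u$ under $\mathfrak m$ on the orbit labeled $(s,v)$. The first formula holds with $\tau=[1/|p|]$.

Differentiating (10) in $s$ gives $[\partial_s\Phi]=-v$. The divergence theorem for the field $r\partial_r$ on $\{\Phi<v\}$ gives $[r\partial_r\Phi]=v$. Therefore $(\partial_s+r\partial_r)\Phi$ has conditional mean zero. The second formula now follows from the chain rule for $F(s,\Phi)$.

3. Let $s$ range over a compact subset of $(a^2/2,\infty)$. We first show that $(s,c)\mapsto(s,\Phi)$ is bi-Lipschitz up to $c=0$. By (8), $dq\,dr=|p|\,dt\,dc$, where $t$ is time along the orbit. Also $\partial_sc=|q-a|/|p|$. Thus, up to the fixed unit of area,

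$$\partial_c(e^s\Phi)=-\oint|p|\,dt,\qquad\partial_s(e^s\Phi)=\oint|q-a|\,dt. \tag{11}$$

On the sphere of radius $\sqrt{2s}$, the boundary of the cell consists of the two equilibria (9) and two arcs on which $B_1$ does not vanish. For small $c$, an orbit passes once through a fixed small neighborhood of each equilibrium and spends a bounded time elsewhere. In these neighborhoods $|r|$ is bounded below, and

$$\frac{d}{dt}\log|p|=-r,\qquad\frac{d}{dt}\log|q-a|=r .$$

So each passage makes a bounded contribution to both integrals in (11). The first integral is also bounded below, because the orbit follows the arc in the plane $q=a$, on the middle of which $|p|$ is bounded below. This proves the bi-Lipschitz property.

Now consider the four points

$$\big(\pm\sqrt{2s-a^2},\,a,\,0\big),\qquad\big(0,\,\pm\sqrt{2s},\,0\big).$$

At each of them the Jacobian $\partial(s,Q)/\partial(p,q)=p^2-q(q-a)$ is nonzero. So $(s,Q,r)$ is a smooth chart, in which $B_1$ is a nonzero multiple of $\partial_r$. In this chart $F$ is an $H^1$ function of $(s,Q)$ alone, on a two-sided neighborhood of $Q=0$. Thus $F$ is $H^1$ up to $c=0$ on the two adjacent cells, with equal traces. The four points link all four cells, and the bi-Lipschitz property transfers the conclusion to the coordinates $(s,\Phi)$. □

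By part 2, for invariant $F\in H^1$ and real $\omega$, the *averaged equation*

$$-\varepsilon\,\partial_sF=i\omega\tau F\quad\text{on every page} \tag{12}$$

is equivalent to $\langle B_2F-i\omega F,g\rangle=0$ for all $g\in\mathcal T_a$. This identity then holds for all bounded invariant $g$.

### 2.2 Cycles and the loss of first integrals

The averaged flow runs along the lines $\Phi=\mathrm{const}$, in opposite directions on the pages with $p>0$ and $p<0$. Going out on one page and back on its mirror image makes a closed circuit. Accordingly, call a bounded invariant function $g$ a *cycle* if

$$\langle B_2F,g\rangle=0\quad\text{for every invariant }F\in H^1 .$$

A cycle need not belong to $H^1$.

**Lemma 2** *Let $\chi\in C_c^\infty((0,1/e))$ be real and let $\eta$ be a sign. For all sufficiently small $a\ge0$,*

$$g^a=\chi(\Phi^a)\,\mathbf 1_{\{\eta(q-a)>0\}} \tag{13}$$

*is a cycle. Moreover, $g^a\to g^0$ boundedly and almost everywhere as $a\to0$.*

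*Proof* For small $a$ and $v\in\operatorname{supp}\chi$, the section $\{\Phi=v\}$ of $\Pi^\eta$ is an interval $(s_1(v),s_2(v))$. Its endpoints lie in a compact subset of $(a^2/2,\infty)$, and $M_\eta'\neq0$ there. By parts 2 and 3 of Lemma 1, the contribution of $\Omega^\eta_\varepsilon$ to $\langle B_2F,g^a\rangle$ is

$$-\varepsilon c_0\int\chi(v)\,\big(h(s_2(v))-h(s_1(v))\big)\,dv .$$

The contributions of $\varepsilon=+$ and $\varepsilon=-$ cancel. The last assertion follows from the continuity of $\Phi^a$ in $a$. □

For $a=0$, every smooth compactly supported function of $\Phi$ is a first integral of the averaged flow. The next lemma shows that no nonconstant first integral is a limit of first integrals for $a>0$ with bounded $H^1$ norm.

**Lemma 3** *Let $a_j>0$ and $a_j\to0$. Suppose that $F_j$ is invariant for $a=a_j$ and satisfies $\partial_sF_j=0$ on every page. If $F_j$ is bounded in $H^1$ and $F_j\to F$ in $L^2$, then $F$ is constant.*

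*Proof* Horizontal sections are intervals, so $F_j=u^\eta_{j,\varepsilon}(\Phi^{a_j})$ on each cell. Let $J\subset(0,1/e)$ be a compact interval. A sufficiently thin rectangle $[1-b,1+b]\times J$ lies inside the pages for $a=0$, and the coordinates over it are uniformly smooth for large $j$. Hence the functions $u^\eta_{j,\varepsilon}$ are bounded in $H^1(J)$. Along a subsequence they converge locally uniformly on $(0,1/e)$.

By Lemma 1 and continuity,

$$u^\eta_{j,\varepsilon}(M_\eta(s))\quad\text{does not depend on }(\varepsilon,\eta), \tag{14}$$

for large $j$ and all $s$ such that both $M_\pm(s)$ lie in a given compact subset of $(0,1/e)$. Since $M_\pm\to se^{-s}$, the four limits are one continuous function $u$, and $F=u(\Phi^0)$ almost everywhere.

For $v\in J$, let $s_1<s_2$ be the two solutions of $M_+(s)=v$, and put

$$v_1(v)=M_-(s_1),\qquad v_2(v)=M_-(s_2).$$

These are continuous functions of $v$, and both tend to $v$ uniformly on $J$ as $j\to\infty$. Since $M_-/M_+$ is strictly decreasing, $v_1>v_2$. Thus

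$$0<\ell_j\le v_1-v_2\le\ell_j'\quad\text{on }J,\qquad\ell_j'\to0 .$$

Write $w_j=u^-_{j,+}$. By (14),

$$w_j(v_1(v))=u^+_{j,+}(v)=w_j(v_2(v)).$$

Take $y_0<y_1$ in the interior of $J$. For large $j$, the range of $v_1$ contains $[y_0,y_1]$. So from any point of $[y_0,y_1]$ we can step downward, by an amount between $\ell_j$ and $\ell_j'$, without changing the value of $w_j$. Starting at $y_1$, we reach in finitely many steps a point within $\ell_j'$ of $y_0$. Uniform convergence gives $u(y_0)=u(y_1)$. Hence $u$ is constant. □

The same conclusion holds for all solutions of the averaged equation.

**Lemma 4** *Let $a_j>0$ and $a_j\to0$. Suppose that $F_j$ is invariant and satisfies (12) for $a=a_j$ and some real $\omega_j$. If $F_j$ is bounded in $H^1$ and $F_j\to F$ in $L^2$, then $F$ is constant.*

*Proof* By Lemma 3 we may assume that $\omega_j\ne0$ for all $j$. We show that $F=0$ in this case. Equation (12) gives $\partial_s|F_j|=0$. By Lemma 3, $|F|$ equals a constant $b$. Suppose that $b>0$.

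We first claim that $\langle B_2F,F\rangle=0$. Since $|F|$ is constant, $\nabla F=iFw$ for a real vector field $w$. Hence $\nabla F\cdot S_2\nabla\bar F=0$. Let $\zeta_R(\xi)=\zeta(\xi/R)$ be a standard cutoff. By (3),

$$\langle B_2F,\zeta_RF\rangle=\int\bar F\,\nabla F\cdot S_2\nabla\zeta_R\,d\gamma .$$

The field $S_2\nabla\zeta_R$ is uniformly bounded and its support recedes to infinity. Letting $R\to\infty$ proves the claim.

The truncations $\widehat F_j=F_j\min(1,b/|F_j|)$ are invariant and bounded by $b$. They satisfy $(1+|\xi|^2)(\widehat F_j-F)\to0$ in $L^2$. Also $\nabla F_j\to\nabla F$ weakly in $L^2$. Therefore

$$i\omega_j\langle F_j,\widehat F_j\rangle=\langle B_2F_j,\widehat F_j\rangle\longrightarrow\langle B_2F,F\rangle=0 .$$

Since $\langle F_j,\widehat F_j\rangle\to b^2$, we get $\omega_j\to0$.

The limit $F$ is invariant for $a=0$. Test (12) on one cell with $\psi(s,\Phi^{a_j})$, where $\psi$ is smooth and compactly supported in the page for $a=0$. In the limit we obtain $\partial_sF=0$. By part 3 of Lemma 1, $F=u(\Phi^0)$ with the same function $u$ on all four cells.

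Finally, $\chi(\Phi^{a_j})$ is a cycle for large $j$, by Lemma 2. Hence

$$i\omega_j\langle F_j,\chi(\Phi^{a_j})\rangle=\langle B_2F_j,\chi(\Phi^{a_j})\rangle=0 .$$

Divide by $\omega_j$ and pass to the limit. This gives $\langle u(\Phi^0),\chi(\Phi^0)\rangle=0$ for every $\chi$. So $F=0$, which contradicts $b>0$. □

### 2.3 Choice of the parameters

We now combine the two drifts and allow a forcing term $G$. In Section 3 this term will contain all the dependence on the target. The parameters are

$$\theta=(a,\delta,\beta,\alpha),\qquad0<a\le1,\quad\delta,\beta,\alpha>0 .$$

Let $\mathcal K$ be the set of triples $(F,G,\nu)$ with

$$\|F\|_{H^1}\le1,\qquad\|(1+|\xi|^2)^{-1}G\|_{L^2}\le1,\qquad\nu\in[-\infty,\infty].$$

We use strong $L^2$ convergence for $F$ and weak $L^2$ convergence for $(1+|\xi|^2)^{-1}G$. The embedding $H^1(\gamma)\subset L^2(\gamma)$ is compact, so $\mathcal K$ is compact and metrizable. Fix a metric on it. Convergence in $\mathcal K$ implies weak $H^1$ convergence of $F$.

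Let $\mathcal Z(\theta)$ be the set of triples in $\mathcal K$ with $\nu$ finite and

$$\big|\langle\alpha B_1F+\beta B_2F+\delta\beta(G-i\nu F),\,g\rangle\big|\le\|g\|_{H^1}\quad\text{for all }g\in C_c^\infty(\mathbb R^3). \tag{15}$$

Let $\mathcal G$ be the linear span of the functions $g^0$ in (13). Let $\mathcal Z_*$ be the set of triples in $\mathcal K$ such that $F$ is constant and one of the following holds:

- $\nu$ is finite and $\langle G-i\nu F,g\rangle=0$ for every $g\in\mathcal G$;
- $\nu$ is infinite and $F=0$.

The set $\mathcal Z_*$ is closed. Indeed, along a sequence in $\mathcal Z_*$ with $|\nu|\to\infty$, a nonzero $g\ge0$ in $\mathcal G$ shows that the constants $F$ tend to zero. Define

$$\rho(\theta)=\sup\{\operatorname{dist}((F,G,\nu),\mathcal Z_*):\ (F,G,\nu)\in\mathcal Z(\theta)\}.$$

This function involves only the fields (7) and the measure $\gamma$.

**Proposition 1** *We have*

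$$\lim_{a\to0}\ \limsup_{\delta\to0}\ \limsup_{\beta\to\infty,\ \alpha/\beta\to\infty}\rho(\theta)=0. \tag{16}$$

*Proof* Let $\mathcal Z(a,\delta)$ be the set of limits of sequences in $\mathcal Z(a,\delta,\beta_j,\alpha_j)$ with $\beta_j\to\infty$ and $\alpha_j/\beta_j\to\infty$. Let $\mathcal Z(a)$ be the set of limits of sequences in $\mathcal Z(a,\delta_j)$ with $\delta_j\to0$. By compactness of $\mathcal K$, it suffices to prove that every limit of a sequence in $\mathcal Z(a_j)$, with $a_j\to0$, belongs to $\mathcal Z_*$. In each step below, $(F_j,G_j,\nu_j)$ is the approximating sequence, and we pass to subsequences freely.

*Step 1. If $(F,G,\nu)\in\mathcal Z(a,\delta)$, then $F$ is invariant. If $\nu$ is infinite, then $F=0$. If $\nu$ is finite, then*

$$\langle B_2F+\delta(G-i\nu F),g\rangle=0\quad\text{for all bounded invariant }g. \tag{17}$$

Divide (15) by $\alpha_j$, and let $\omega\in[-\infty,\infty]$ be the limit of $\delta\beta_j\nu_j/\alpha_j$. If $\omega$ is infinite, then $F=0$. Otherwise $B_1F=i\omega F$, and Lemma 1 gives $\omega=0$ or $F=0$. In every case $F$ is invariant.

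For $g\in\mathcal T_a$ we have $\langle B_1F_j,g\rangle=-\langle F_j,B_1g\rangle=0$. Dividing (15) by $\beta_j$ therefore gives

$$\langle B_2F_j+\delta(G_j-i\nu_jF_j),g\rangle\to0 .$$

If $\nu$ is infinite, then $F$ is orthogonal to $\mathcal T_a$. Being invariant, it vanishes. If $\nu$ is finite, (17) holds for $g\in\mathcal T_a$. The image of the finite measure $(B_2F+\delta(G-i\nu F))\gamma$ on each page is then zero, which proves (17) in general.

*Step 2. If $(F,G,\nu)\in\mathcal Z(a)$, then $F$ is invariant and satisfies (12) for some real $\omega$. For every cycle $g$,*

$$\langle G-i\nu F,g\rangle=0\ \text{ if }\nu\text{ is finite},\qquad\langle F,g\rangle=0\ \text{ if }\nu\text{ is infinite}. \tag{18}$$

Invariance passes to the limit. If infinitely many $\nu_j$ are infinite, then $\nu$ is infinite and $F=0$, and there is nothing to prove. Otherwise (17) applies. Let $\omega$ be the limit of $\delta_j\nu_j$. If $\omega$ is infinite, then $F=0$ as in Step 1. If it is finite, the limit of (17) is (12).

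For a cycle $g$, the term $\langle B_2F_j,g\rangle$ vanishes exactly. So (17), divided by $\delta_j$, reads $\langle G_j-i\nu_jF_j,g\rangle=0$. This gives (18).

*Step 3.* Let $(F_j,G_j,\nu_j)\in\mathcal Z(a_j)$ converge to $(F,G,\nu)$, with $a_j\to0$. By Step 2 and Lemma 4, $F$ is constant. Apply (18) to the cycles $g^{a_j}$ of Lemma 2. Since $(1+|\xi|^2)(g^{a_j}-g^0)\to0$ in $L^2$, the alternative (18) holds for $(F,G,\nu)$ and every $g\in\mathcal G$. If $\nu$ is infinite, this forces the constant $F$ to be zero. Hence $(F,G,\nu)\in\mathcal Z_*$. □

By Proposition 1 we can fix, once and for all, a sequence

$$\theta_k=(a_k,\delta_k,\beta_k,\alpha_k)\quad\text{with}\quad\rho(\theta_k)\to0. \tag{19}$$

## 3 Attainability of Arbitrary Rates

### 3.1 General potentials

Let $\pi$ be a probability measure on $\mathbb R^m$ with density proportional to $e^{-U}$. We assume the following.

**(A)** The potential $U$ is smooth and tends to infinity at infinity. It satisfies $|\nabla U|\le K(1+|U|)$ for some $K$, and the embedding $H^1(\pi)\subset L^2(\pi)$ is compact.

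Compactness holds when $\frac12|\nabla U|^2-\Delta U\to\infty$; see [11, (5)]. For example, (A) covers every smooth $U$ that equals $|x|^b$, with $b>1$, outside a compact set, whatever wells it has inside.

We adjoin the variables of Section 2 and put

$$z=(x,\xi),\qquad V(z)=U(x)+\tfrac12|\xi|^2,\qquad\mu=\pi\otimes\gamma .$$

The $x$-marginal of $\mu$ is the target $\pi$. The embedding $H^1(\mu)\subset L^2(\mu)$ is compact, because the reversible generators of both factors have discrete spectrum.

Let $e_1$ be the first basis vector of $\mathbb R^m$, and let $Nx=(0,x_1,\dots,x_{m-1})$. Define

$$S_3=e_1\wedge\xi+(Nx)\wedge e_q,\qquad S_\theta=\alpha S_1+\beta S_2+\delta\beta S_3. \tag{20}$$

The field $S_\theta$ is affine in $z$ and does not involve $U$. Its drift $C_\theta$ is given by

$$C_\theta\cdot\nabla=\alpha B_1+\beta B_2+\delta\beta B_3,$$

where

$$B_3=\big((|\xi|^2-3)e_1+qNx\big)\cdot\nabla_x-(\partial_1U)\,\xi\cdot\nabla_\xi-(Nx\cdot\nabla U)\,\partial_q. \tag{21}$$

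We also allow $m=0$, with $S_3=0$ and $B_3=0$.

**Lemma 5** *Assume (A), and let $\mathcal L=\mathcal L_{C_\theta}$. The diffusion (1) does not explode and preserves $\mu$. The space $C_c^\infty$ is a core for its generator on $L^2(\mu)$. Every $f\in\mathcal D(\mathcal L)$ belongs to $H^1(\mu)$ and satisfies*

$$\mathcal E(f,f)=-\Re\langle\mathcal Lf,f\rangle,\qquad\langle\mathcal Lf,g\rangle=-\mathcal E(f,g)+\langle C_\theta\cdot\nabla f,g\rangle\quad(g\in C_c^\infty). \tag{22}$$

*Proof* We may assume $U\ge0$. The identities (22) hold on $C_c^\infty$ and extend to the closure of $\mathcal L$. A direct computation gives

$$C_\theta\cdot\nabla V=-\beta p-3\delta\beta\,\partial_1U .$$

So both $|\nabla V|$ and $|C_\theta\cdot\nabla V|$ are bounded by a multiple of $1+V$.

Let a real function $u\in L^2(\mu)$ be orthogonal to $(1-\mathcal L)C_c^\infty$. It is smooth by elliptic regularity. Take $\zeta_R=\zeta(V/R)$, where $\zeta=1$ on $[0,1]$ and $\zeta=0$ on $[2,\infty)$. Testing with $\zeta_R^2u$ gives

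$$\|\zeta_Ru\|^2+\mathcal E(\zeta_Ru,\zeta_Ru)=\int u^2\big(\Gamma\nabla\zeta_R\cdot\nabla\zeta_R+\zeta_R\,C_\theta\cdot\nabla\zeta_R\big)\,d\mu .$$

The factor in parentheses is bounded uniformly in $R\ge1$ and vanishes on $\{V<R\}$. Letting $R\to\infty$ gives $u=0$.

By the Lumer-Phillips theorem, the closure of $\mathcal L$ generates a contraction semigroup $T(t)$. The minimal diffusion defines a strongly continuous contraction semigroup on $L^2(\mu)$ whose generator extends $\mathcal L|_{C_c^\infty}$ [18], so the two semigroups coincide. Since $\mu(\mathcal Lf)=0$ on the core, $T(t)^*1=1$. Contractivity then gives $T(t)1=1$. □

In particular, (4) applies. We can now answer Problem 1.

**Theorem 1** *Let $\theta_k$ be the sequence (19). For every $m\ge0$, every potential $U$ on $\mathbb R^m$ satisfying (A), and every constant symmetric positive-definite $\Gamma$, the diffusion (1) on $\mathbb R^{m+3}$ with drift $C_{\theta_k}$ satisfies*

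$$\|T(t)-\mu\|\le5e^{-\Psi_kt}\quad(t\ge0),\qquad\Psi_k=\Psi(C_{\theta_k})\to\infty .$$

*Hence $\lambda(C_{\theta_k})\to-\infty$ and $t_{\rm rel}(C_{\theta_k})\to0$. Moreover,*

$$\lim_{a\to0}\ \liminf_{\delta\to0}\ \liminf_{\beta\to\infty,\ \alpha/\beta\to\infty}\Psi(C_\theta)=\infty. \tag{23}$$

*Proof* We prove that $\Psi(C_{\theta_k})\to\infty$ along every sequence with $\rho(\theta_k)\to0$. This also gives (23), by (16).

Suppose not. Along a subsequence, there are real numbers $\lambda_k$ and functions $f_k$ in the domain such that

$$\|f_k\|=1,\qquad\mu(f_k)=0,\qquad\sup_k\|(\mathcal L_{C_{\theta_k}}-i\lambda_k)f_k\|<\infty .$$

By (22), $f_k$ is bounded in $H^1(\mu)$. We may assume that $f_k\to f$ strongly in $L^2(\mu)$ and weakly in $H^1(\mu)$. Then $\|f\|=1$ and $\mu(f)=0$. We may also assume that

$$\nu_k=\frac{\lambda_k}{\delta_k\beta_k}\longrightarrow\nu\in[-\infty,\infty].$$

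*Reduction to three variables.* Fix a real function $\varphi\in C_c^\infty(\mathbb R^m)$, with $\varphi=1$ if $m=0$. Put

$$F_k(\xi)=\int f_k\,\varphi\,d\pi,\qquad G_k(\xi)=\int(B_3f_k)\,\varphi\,d\pi ,$$

and define $F$ and $G$ from $f$ in the same way. The functions $F_k$ are bounded in $H^1(\gamma)$. On the support of $\varphi$, the coefficients of $B_3$ are $O(1+|\xi|^2)$. So the functions $(1+|\xi|^2)^{-1}G_k$ are bounded in $L^2(\gamma)$.

For $g\in C_c^\infty(\mathbb R^3)$, apply (22) with the test function $\varphi(x)g(\xi)$. This gives

$$\langle\alpha_kB_1F_k+\beta_kB_2F_k+\delta_k\beta_k(G_k-i\nu_kF_k),g\rangle=\langle(\mathcal L_{C_{\theta_k}}-i\lambda_k)f_k,\varphi g\rangle+\mathcal E(f_k,\varphi g).$$

The right side is bounded by a constant times $\|g\|_{H^1(\gamma)}$. Thus, for some $K_\varphi$ independent of $k$,

$$(F_k/K_\varphi,\ G_k/K_\varphi,\ \nu_k)\in\mathcal Z(\theta_k).$$

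These triples converge in $\mathcal K$. Since $\rho(\theta_k)\to0$ and $\mathcal Z_*$ is closed, the limit $(F/K_\varphi,G/K_\varphi,\nu)$ belongs to $\mathcal Z_*$.

It follows that $F$ is constant for every $\varphi$, so $f$ depends only on $x$. If $m=0$, this is already a contradiction. Let $m\ge1$. Since $f\ne0$, some $\varphi$ has $F\ne0$, and therefore $\nu$ is finite.

*Testing with cycles.* For any $\varphi$, formula (21) now gives

$$G=X_1(|\xi|^2-3)+X_2\,q,\qquad X_1=\int(\partial_1f)\,\varphi\,d\pi,\quad X_2=\int(Nx\cdot\nabla f)\,\varphi\,d\pi .$$

The definition of $\mathcal Z_*$ yields

$$\langle X_1(|\xi|^2-3)+X_2\,q-i\nu F,\ g\rangle=0\qquad(g\in\mathcal G). \tag{24}$$

The function $\Phi^0$ is even in $q$. We make three choices of $g$.

1. Take $g=\chi(\Phi^0)\operatorname{sign}q$, with $\chi\ge0$ nonzero. Only the term odd in $q$ survives in (24). Hence $X_2=0$.
2. Take $g=\chi(\Phi^0)$ and let $\chi$ increase to $1$ on $(0,1/e)$. Since $|\xi|^2-3$ has mean zero, $\nu F=0$.
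3. Take $g=\chi(\Phi^0)$, with $\chi\ge0$ nonzero and supported in $(\frac32e^{-3/2},1/e)$. Since $\Phi^0<se^{-s}$, we have $|\xi|^2<3$ wherever $g\ne0$. Hence $X_1=0$.

As $\varphi$ is arbitrary,

$$\partial_1f=0,\qquad\sum_{l=1}^{m-1}x_l\,\partial_{l+1}f=0$$

in the sense of distributions. If $\partial_lf=0$ for some $l<m$, applying $\partial_l$ to the second equation gives $\partial_{l+1}f=0$. By induction, $f$ is constant. This contradicts $\|f\|=1$ and $\mu(f)=0$. □

The same sequence makes the asymptotic variance small for all observables at once. For a real $f\in L^2(\mu)$ of mean zero, that variance is $2\langle(-\mathcal L)^{-1}f,f\rangle\le2\|f\|^2/\Psi_k$.

### 3.2 Gaussian diffusions

A Gaussian target in dimension at least three supplies the auxiliary variables itself. Let $m=n-3$ and $U(x)=|x|^2/2$, and denote the drift $C_{\theta_k}$ on $\mathbb R^n$ by $b_k$. By (7) and (21), $b_k$ is a quadratic vector field.

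**Theorem 2** *Let $n\ge3$. For every symmetric negative-definite $D$, the quadratic drifts*

$$C_k(x)=(-D)^{-1/2}\,b_k\big((-D)^{1/2}x\big)$$

*preserve the Gaussian equilibrium $\mu$ of (5), and*

$$\|T(t)-\mu\|\le5e^{-\Psi_kt}\quad(t\ge0),\qquad\Psi_k\to\infty .$$

*In particular, $\inf\{\lambda(C):\ \deg C\le2\}=-\infty$.*

*Proof* The process $Y=(-D)^{1/2}X$ has the law of (1) with $V(y)=|y|^2/2$, $\Gamma=-D$ and drift $b_k$. Apply Theorem 1. □

The fields $b_k$ are independent of $D$ in the same sense as the circulant matrices of [20].

**Example 1.** For $n=3$ no coupling is needed. In standardized coordinates the drift is

$$\alpha\begin{bmatrix}-rp\\ r(q-a)\\ p^2-q(q-a)\end{bmatrix}+\beta\begin{bmatrix}r^2-1\\0\\-pr\end{bmatrix}.$$

By (23), the spectral gap exceeds any prescribed number if $a>0$ is small enough and then $\beta$ and $\alpha/\beta$ are large enough.

Neither the degree nor the dimension can be lowered. The planar case uses the familiar fact that a stream function is a first integral; compare [6].

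**Theorem 3** *Fix $D$ and $d$. If $d\le1$ or $n\le2$, then $t_{\rm rel}(C)$ is bounded below by a positive constant over all equilibrium-preserving polynomial drifts $C$ of degree at most $d$ in (5).*

*Proof* Polynomial drifts belong to $L^1(\mu)$, so the diffusion does not explode and preserves $\mu$ [11,18]. Let $\varrho$ be the density of $\mu$.

Suppose that $C(x)=Ex+b$. The condition $\nabla\cdot(C\varrho)=0$ forces $b=0$ and $\mathrm{trace}(E)=0$. So $D+E$ has an eigenvalue with real part at least $\mathrm{trace}(D)/n$. The corresponding linear eigenfunction gives

$$t_{\rm rel}(C)\ge\frac{n\log2}{|\mathrm{trace}(D)|}.$$

If $n=1$, then $C\varrho$ is constant, so $C=0$ and this bound applies.

Let $n=2$ and $C\ne0$. Then $C\varrho=\nabla^\perp\psi$ for a unique function $\psi$ vanishing at infinity. This function is bounded and nonconstant, its derivatives decay rapidly, and $C\cdot\nabla\psi=0$. The functions $\psi$ that arise from drifts of degree at most $d$ form a finite-dimensional space containing no nonzero constant. Hence

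$$\|\mathcal L_C\psi\|=\|\mathcal L_0\psi\|\le\Lambda\|\psi-\mu(\psi)\|,$$

where $\Lambda$ depends only on $D$ and $d$. Dynkin's formula gives $\|T(t)\psi-\psi\|\le t\|\mathcal L_C\psi\|$. Thus $\|T(t)-\mu\|\ge1-\Lambda t$, and $t_{\rm rel}(C)\ge1/(2\Lambda)$. □

Theorems 2 and 3 together answer Problem 2.

### 3.3 A comparison

The linear constructions of [10,14,20] redistribute a fixed total, $\mathrm{trace}(D)$, among $n$ eigenvalues. They are confined to this total because linear functions form an invariant subspace of the generator. Quadratic drifts have no such constraint, and Theorem 2 shows that no other ceiling takes its place when $n\ge3$. The bound (4) also controls the prefactor, so the gain is not postponed to large times.

For a general potential, the drifts $S\nabla U$ with constant $S$ conserve $U$. They therefore cannot carry the process over an energy barrier. The fields (20) exchange energy with the auxiliary variables, and they need only $\nabla U$ to be evaluated.

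In this respect they resemble thermostats. The classical Nosé-Hoover thermostat can have invariant tori even for a harmonic oscillator [13]. We do not claim that our deterministic flow is ergodic either. Indeed, for $m=0$ it preserves the half-space $q>a$. The noise remains essential, since it supplies the $H^1$ bound that glues the pages together.

## 4 Conclusion

The rate $|\mathrm{trace}(D)|/n$ is optimal only among linear drifts. In dimension three and higher, quadratic drifts make the spectral gap of any Gaussian diffusion arbitrarily large and its relaxation time arbitrarily small. With three auxiliary variables, one sequence of affine skew-symmetric fields does the same for every potential satisfying (A).

The results have three limitations.

First, the sequence (19) is selected by compactness. We do not know how large the drift must be to reach a given rate. The theorems concern continuous time and assert no saving in the cost of a discretized sampler.

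Second, the acceleration uses a sequence of directions in the space of quadratic fields. We do not know whether the multiples of one fixed quadratic field suffice, as the multiples of one matrix do for the linear optimum in [20].

Third, the planar obstruction concerns the relaxation time. It leaves open whether planar drifts of bounded degree can have large spectral gaps together with large prefactors.
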